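\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\subexp}{\mathrm{SUBEXP}}

\begin{document}
\sloppy

\title{Schulze and Ranked-Pairs Voting Remain Fixed-Parameter Tractable to Bribe and Manipulate under Arbitrary Voter Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemaspaandra, Lavaee, and Menton proved that bribery, manipulation, and control of Schulze and ranked-pairs elections are fixed-parameter tractable in the number $m$ of candidates, provided that the voters have boundedly many different weights. For bribery and manipulation we remove this proviso. With arbitrary binary weights and unit prices, bribery of either system takes time $2^{2^{O(m\log m)}}$ times a fixed polynomial. The top exponent cannot be lowered to $o(m\log m)$ unless $\np\subseteq\subexp$. Tractability extends to priced bribery if either the weights or the prices take boundedly many values. Weighted coalitional manipulation of ranked pairs takes time $m!$ times a fixed polynomial. That problem had been claimed to be NP-complete for five candidates, and we locate the error. For the standard types of voter control, the proviso cannot be removed unless $\p=\np$.
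\end{abstract}

\section{Introduction}

Schulze voting~\cite{Sch} and ranked pairs~\cite{Tid} are two of the best known Condorcet methods. Both select winners by comparing the margins of head-to-head contests, and both do so in polynomial time. Attacking them is harder. Bribery and many types of control are NP-hard for both systems~\cite{PX}, and for ranked pairs so is manipulation~\cite{XZPCR}.

Hemaspaandra, Lavaee, and Menton~\cite{HLM} showed that this protection depends on having many candidates. Their main result is that unweighted bribery, manipulation, and control of both systems are fixed-parameter tractable (in FPT) with respect to the number $m$ of candidates. They also treated weighted voters, at the cost of making the number of different weights a further parameter. In an election such as a shareholder vote, that number may be close to the number of voters. Their paper presents the restriction as unavoidable, by way of a theorem stating that weighted manipulation of ranked pairs is NP-complete for five candidates.

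In this paper we show that bribery and manipulation need no such restriction.

For both systems, \emph{bribery} with arbitrary binary weights and unit prices is in FPT with respect to $m$ alone. This holds for constructive and destructive goals, in the unique-winner and nonunique-winner models, and for succinct inputs. When voters also have prices, it is enough to add as a parameter the \emph{smaller} of the number of different weights and the number of different prices; the earlier theorem needs both. For ranked pairs, weighted coalitional \emph{manipulation} can be solved with $m!$ winner computations. Hence the five-candidate hardness theorem is false unless $\p=\np$, and we identify the step at which its proof fails.

Our bribery algorithm has parameter dependence $2^{2^{O(m\log m)}}$. One might expect to do much better, since for unweighted voters modern integer programming gives $2^{m^{O(1)}}$. We prove that with weights our bound is optimal, up to the constant in the top exponent, unless every NP problem can be solved in time $2^{n^{\varepsilon}}$ for every $\varepsilon>0$. The reason is that weighted bribery is already NP-hard when $m!$ is polynomial in the number of voters.

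Our last results section, Section~\ref{s:control}, concerns \emph{control}. Here the theorem of~\cite{HLM} cannot be extended in the same way unless $\p=\np$: with binary weights, every standard type of voter control is NP-hard with at most six candidates. Candidate control stays in FPT by exhaustive search. Thus, assuming $\p\ne\np$, we determine for every attack covered by the main result of~\cite{HLM} whether that result survives arbitrary weights.

\section{Presentation of the Key Idea}\label{s:key}

We begin by recalling Schulze voting. Each voter has a nonnegative integer weight and casts a linear order over the candidate set $C$, where $m=|C|\ge2$. An \emph{edge} is an ordered pair of distinct candidates. A vote \emph{supports} the edge $(a,b)$ if it ranks $a$ above $b$, and \emph{opposes} it otherwise. The weighted majority graph (WMG) gives the edge the \emph{margin} $D(a,b)$, the total weight of its supporters minus that of its opponents. So $D(b,a)=-D(a,b)$. The strength of a path is its least margin, and $S(a,b)$ denotes the greatest strength of a path from $a$ to $b$. Candidate $c$ is a Schulze winner if $S(c,x)\ge S(x,c)$ for all $x\ne c$. A winner always exists~\cite{Sch}, and $c$ is the unique winner if and only if all these inequalities are strict (\cite{PX}; see~\cite[Proposition~1]{MK}).

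The algorithms of~\cite{HLM} loop over patterns of comparisons between margins that certify the desired outcome. For each pattern, an integer program decides whether the attacker can realize it. A pattern may require a margin to be neither too small nor too large. A heavy voter is then no substitute for a light one, and the program must count the voters of each weight separately.

We choose the patterns so that this never happens. Each of our certificates comes with a ranking $R$ of the candidates, and it only asks that margins pointing down $R$ be \emph{large enough}. For example, let $R$ be $p>a>b$, and require
\[
D(e)+D(f)\ge0\qquad\text{for all } e\in\{(p,a),(a,b)\}\text{ and } f\in\{(p,a),(p,b)\}.
\]
This says that the path $p\to a\to b$ is at least as strong as either edge into $p$, so it certifies that $p$ is a Schulze winner. It holds for the majority cycle with $D(p,a)=6$, $D(a,b)=4$, and $D(b,p)=2$. It continues to hold whenever a voter switches to $R$.

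We show that certificates of this kind account for every way of achieving the attacker's goal, in both systems. Once a certificate is fixed, every bribed voter may as well vote $R$, and among voters with the same vote and price the briber may as well take the heaviest. With unit prices, this leaves one integer unknown for each of the $m!$ possible votes.

The same fact is the obstacle to a lower bound. Since heavier voters are better to bribe, weights do not directly encode a Partition instance. In Section~\ref{s:lower} we make heavier voters useful on a less valuable set of edges, in exact inverse proportion, so that the voters who matter are all almost equally attractive. A divisibility argument then lets a polylogarithmic number of edges enforce $n$ separate binary choices.

\section{Definitions}\label{s:defs}

Ranked pairs uses a tie-breaking order $\tau$ on the edges. We allow any $\tau$ that is computable in polynomial time from $C$, and call such tie-breaking \emph{feasible}. Edge $e$ \emph{precedes} edge $f$ if $D(e)>D(f)$, or if $D(e)=D(f)$ and $\tau$ lists $e$ first. The edges are scanned in this order. Each is \emph{locked} unless it would close a directed cycle with the edges locked so far, in which case it is rejected. Two opposite edges cannot both be locked. Nor can both be rejected, since the two paths responsible would contain a cycle. So the locked edges form a ranking, and its top candidate is the sole winner. The tie-breaking of~\cite{HLM} is the special case in which $\tau$ sorts first by an order on unordered pairs and then by an order on candidates.

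Fix a distinguished candidate $p$. There are four \emph{goals}. The constructive goals are that $p$ be a winner (the nonunique-winner model) and that $p$ be the only winner (the unique-winner model). The destructive goals are their negations. Each system and goal gives the following problems.

\begin{description}
\item[Name:] Weighted, priced bribery.
\item[Given:] Candidates $C$, a candidate $p\in C$, voters with votes, weights, and prices, and a budget $k$. All numbers are nonnegative integers written in binary.
\item[Question:] Can the goal be achieved by rewriting the votes of voters whose prices total at most $k$?
\end{description}

\emph{Weighted bribery} is the case in which all prices are~$1$. We write $\lambda$ for the smaller of the number of different weights and the number of different prices. Thus $\lambda=1$ for weighted bribery.

\begin{description}
\item[Name:] Weighted coalitional manipulation.
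\item[Given:] Candidates $C$, a candidate $p\in C$, weighted voters whose votes are fixed, and the weights of some further voters, the manipulators.
\item[Question:] Can the manipulators vote so that the goal is achieved?
\end{description}

In the \emph{succinct} input model, identical voters are given as one record with a binary multiplicity. Our algorithms accept succinct inputs, and our reductions produce nonsuccinct ones. The voter-control problems are defined in Section~\ref{s:control}.

Throughout, $I$ is the input length. A problem is in FPT with respect to a parameter $j$ if it can be solved in time $f(j)I^{O(1)}$ for a computable $f$. We put $\subexp=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. We do not use the Exponential Time Hypothesis; a $2^{o(n)}$ time bound for 3-SAT does not by itself give $\np\subseteq\subexp$.

We use two standard tools. The first is the mixed-integer form of Lenstra's theorem.

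\begin{theorem}[{\cite[Section~5]{Len}}]\label{t:lenstra}
Given a rational system of linear inequalities of encoding length $L$, with $N$ integer variables and any number of real variables, one can find a solution or report that none exists in time $2^{N^{O(1)}}L^{O(1)}$.
\end{theorem}

The second is McGarvey's method~\cite{McG}. The two votes $a>b>c_1>\dots>c_{m-2}$ and $c_{m-2}>\dots>c_1>a>b$, each cast with weight $w$, add $2w$ to $D(a,b)$ and affect no other pair of candidates. So, for a positive integer $F$, a margin can be raised by any even amount $\Delta$ using $2\lceil\Delta/(2F)\rceil$ voters of weight at most $F$. We call voters added for this purpose \emph{fillers}.

\section{Related Work}\label{s:related}

The closest earlier work is that of Hemaspaandra, Lavaee, and Menton~\cite{HLM}, from which we take the plan of looping over certificates. (Theorem numbers refer to the arXiv version of June 2014.) Their Theorems~5.1, 5.2, and~5.6 treat unweighted bribery and manipulation. Their Theorem~7.1 treats bribery parameterized jointly by $m$, the number of weights, and the number of prices, and their Theorem~7.2 treats manipulation parameterized by $m$ and the number of manipulator weights. Section~\ref{s:loops} subsumes all five. Related general FPT results are due to Dorn and Schlotter~\cite{DS} and Yang~\cite{Yan}.

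For Schulze manipulation, weights are already understood. Menton and Singh~\cite{MS} and Gaspers et al.~\cite{GKNW} showed that, for the constructive nonunique-winner goal, all manipulators may vote alike. M\"uller and Kosub~\cite{MK} extended this to unique winners and proved that weighted Schulze manipulation is in P for any number of candidates. The ranking in the first half of the proof of Lemma~\ref{l:schulze} is modeled on the votes constructed in~\cite{GKNW,MK}, and we claim nothing new about Schulze manipulation. For ranked pairs, our certificates come from Zavist and Tideman's description of the possible output rankings as ``stacks''~\cite{ZT} (see also~\cite{BF}), which we adapt to a fixed tie-breaking order.

Later work on few candidates has concentrated on prices and running times. Knop, Kouteck\'y, and Mnich~\cite{KKM,KKM2} solve very general priced bribery problems for many rules in time $2^{m^{O(1)}}I^{O(1)}$. Such a bound also holds for unweighted bribery of our two systems: after guessing how the margins compare, one has an integer program with $O(m^2)$ constraints besides variable bounds and with small coefficients, to which the algorithm of Eisenbrand and Weismantel~\cite{EW} applies. We do not improve the running time of unweighted bribery. These methods depend on small coefficients, and Theorem~\ref{t:lower} shows that their running times do not extend to binary weights unless $\np\subseteq\subexp$.

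As to technique, taking the heaviest voters of each type is an exchange argument used by Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH09,FHH15}. Expressing such a choice by one integer variable and many real ones is due to Bredereck et al.~\cite{BFNST}, who applied it to multicovering and to approval voting. Our algorithmic contribution is to show that Schulze and ranked-pairs bribery break up into covering problems of the kind that this device can solve. We know of no earlier doubly exponential lower bound for weighted bribery.

Two known hardness results limit what can be hoped for. With both weights and prices unrestricted, bribery is NP-complete already for majority voting between two candidates~\cite{FHH09}. So $\lambda$ cannot simply be dropped from our priced results. Also, weighted constructive control by adding or deleting voters is NP-hard for every Condorcet-consistent system with three candidates~\cite[Theorem~3.6]{FHH15}.

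\section{Results by Looping over One-Sided Certificates}\label{s:loops}

We first handle bribery for Schulze elections. We then give the certificates for ranked pairs, after which the same algorithm applies to that system. Manipulation comes last.

Given a ranking $R$, an edge $(a,b)$ is \emph{forward} if $R$ places $a$ above $b$. A path is forward if all its edges are.

\begin{definition}
A \emph{one-sided certificate} consists of a ranking $R$ and a set of inequalities of the form
\[
D(e)+D(f)\ge\delta,
\]
where $e$ and $f$ are forward edges, possibly equal, and $\delta\in\{0,1\}$. A family of certificates \emph{captures} a goal if the WMGs that achieve the goal are exactly those that satisfy all inequalities of some certificate in the family.
\end{definition}

\subsection{Bribery Result for Schulze}

\begin{theorem}\label{t:schulze}
For Schulze elections and each of the four goals, weighted, priced bribery can be solved in time $2^{(\lambda\, m!)^{O(1)}}I^{O(1)}$, even for succinct inputs. In particular, weighted bribery is in FPT with respect to the number of candidates, with running time $2^{2^{O(m\log m)}}I^{O(1)}$.
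\end{theorem}

The proof uses only the following property of the system.

\begin{lemma}\label{l:schulze}
For Schulze elections, each goal is captured by a family of one-sided certificates that can be listed in time $2^{O(m^2)}$.
\end{lemma}

\begin{proof}
Given a ranking $R$, a \emph{path-cut pair from $c$ to $x$} consists of a forward path $P$ from $c$ to $x$ and an initial segment $U$ of $R$ that contains $c$ but not $x$. Its \emph{$\delta$-inequalities} are
\begin{equation}\label{e:pathcut}
D(e)+D(u,t)\ge\delta\qquad(e\in P,\ u\in U,\ t\notin U).
\end{equation}
All edges that occur here are forward. Every path from $x$ to $c$ uses an edge $(t,u)$ with $t\notin U$ and $u\in U$. By~\eqref{e:pathcut}, the margin of that edge is at most the strength of $P$ minus $\delta$. So~\eqref{e:pathcut} implies $S(c,x)\ge S(x,c)+\delta$. We prove two converses.

\medskip\noindent
\emph{(a) Let $\delta\in\{0,1\}$, and suppose that $S(c,x)\ge S(x,c)+\delta$ for all $x\ne c$. Then there is a single ranking in which, for every $x\ne c$, some path-cut pair from $c$ to $x$ satisfies its $\delta$-inequalities.}

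Put $v(x)=S(x,c)$ for $x\ne c$, and $v(c)=\infty$. Since a walk can be shortened to a path,
\begin{equation}\label{e:v}
v(t)\ge\min\{D(t,u),v(u)\}\qquad\text{for every edge }(t,u).
\end{equation}
For $x\ne c$, let $\ell(x)$ be the least number of edges on a path from $c$ to $x$ of strength at least $v(x)+\delta$. Let $R$ sort the candidates by decreasing $v$, then by increasing $\ell$, and then arbitrarily. Its top candidate is $c$.

We show by induction along $R$ that each $x\ne c$ is reached from $c$ by a \emph{forward} path $P_x$ of strength at least $v(x)+\delta$. Let $y$ be the predecessor of $x$ on a path attaining $\ell(x)$. Then $D(y,x)\ge v(x)+\delta$, so $v(y)\ge v(x)$ by~\eqref{e:v}. If $v(y)=v(x)$, the part of the path up to $y$ shows that $\ell(y)<\ell(x)$. In either case $y$ is above $x$. We obtain $P_x$ by appending $(y,x)$ to $P_y$, where $P_c$ is empty.

Now let $U_x=\{u: v(u)>v(x)\}$. This is an initial segment that contains $c$ but not $x$. For $u\in U_x$ and $t\notin U_x$ we have $v(t)\le v(x)<v(u)$, so~\eqref{e:v} gives $D(t,u)\le v(x)$. Hence $(P_x,U_x)$ satisfies~\eqref{e:pathcut}.

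\medskip\noindent
\emph{(b) If $S(c,p)>S(p,c)$, then in some ranking a path-cut pair from $c$ to $p$ satisfies its $1$-inequalities.}

Let $s=S(p,c)$ and $U=\{u\ne p: S(p,u)\le s\}$. Then $c\in U$ and $p\notin U$. Every edge entering $U$ has margin at most $s$, as otherwise $p$ would reach its head with strength greater than $s$. Take a path $P$ from $c$ to $p$ of strength at least $s+1$. Once $P$ leaves $U$ it cannot return. We can therefore rank $U$ above its complement in such a way that $P$ is forward, and then $(P,U)$ satisfies~\eqref{e:pathcut} with $\delta=1$.

\medskip
Let $\mathcal F(c,\delta)$ contain a certificate for each choice of a ranking and of one path-cut pair from $c$ to every $x\ne c$, consisting of their $\delta$-inequalities. By~(a), $\mathcal F(p,0)$ captures ``$p$ is a winner'' and $\mathcal F(p,1)$ captures ``$p$ is the only winner.'' Since a winner always exists, $\bigcup_{c\ne p}\mathcal F(c,0)$ captures ``$p$ is not the only winner.'' By~(b), ``$p$ is not a winner'' is captured by the $1$-inequalities of single path-cut pairs from some $c\ne p$ to $p$. A ranking has at most $m2^m$ path-cut pairs with given ends, so each family can be listed in time $2^{O(m^2)}$.
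\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:schulze}]
Let record $s$ of the input describe $n_s$ voters of weight $w_s$ and price $\pi_s$, and let $D$ be the initial WMG. Group the records into classes by their vote and by whichever of weight and price takes only $\lambda$ values. There are at most $\lambda\,m!$ classes. Within a class one of the two attributes is constant, so we can sort the class to have nonincreasing weights and nondecreasing prices.

The algorithm loops over a family of certificates that captures the goal. For a certificate with ranking $R$, it builds a program with a real variable $y_s$ for each record and an integer variable $x_j$ for each class. The first constraints are
\[
0\le y_s\le n_s,\qquad x_j=\sum_{s\text{ in class }j}y_s,\qquad \sum_s\pi_sy_s\le k.
\]
The remaining constraints are the inequalities of the certificate, with the margin of each forward edge $e$ replaced by
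\begin{equation}\label{e:Dy}
D_y(e)=D(e)+2\sum_{s\text{ opposes }e}w_sy_s .
\end{equation}
The algorithm accepts if one of these programs is feasible. Theorem~\ref{t:lenstra} gives the running time.

Suppose that some bribery succeeds. The resulting WMG $D'$ satisfies a certificate of the family. Let $y_s$ count the bribed voters of record $s$. Bribing a supporter of an edge cannot raise its margin, and bribing an opponent of weight $w$ raises it by at most $2w$. So $D_y(e)\ge D'(e)$ for every forward edge $e$. As the certificate is one-sided, its program is feasible.

Conversely, let $(x,y)$ solve one of the programs. In each class $j$, redistribute the total $x_j$ by filling the records in sorted order, each up to its multiplicity. The new $y$ is integral, because $x_j$ and the $n_s$ are. This step moves mass only to earlier records, so the price does not rise and the weight taken from the class does not fall. All records in a class oppose the same edges. Hence no $D_y(e)$ falls, and the new $y$ is still a solution. Now bribe $y_s$ voters of each record $s$ to vote $R$. The resulting WMG agrees with $D_y$ on the forward edges, so it satisfies the certificate and achieves the goal.
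\end{proof}

\subsection{Specification of the Ranked-Pairs Certificates}

\begin{lemma}\label{l:rp}
For ranked pairs, each goal is captured by a family of one-sided certificates that can be listed, given $\tau$, in time $2^{O(m^3)}$.
\end{lemma}

\begin{proof}
We claim that ranked pairs outputs $R$ if and only if the following holds.
\begin{quote}
$(*)$ For each forward edge $(a,b)$, there is a forward path $P_{ab}$ from $a$ to $b$ all of whose edges precede $(b,a)$.
\end{quote}
If the output is $R$, then $(b,a)$ was rejected because of a path of previously locked edges, and those edges are forward. Conversely, assume $(*)$. We show by induction along the scan that the locked edges are exactly the forward edges scanned so far. A forward edge cannot close a cycle with other forward edges, so it is locked. When a backward edge $(b,a)$ is scanned, $P_{ab}$ is already locked, so $(b,a)$ is rejected. This proves the claim.

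Margins are integers. So a forward edge $e$ precedes $(b,a)$ exactly when
\[
D(e)+D(a,b)\ge\delta,
\]
where $\delta=0$ if $\tau$ lists $e$ before $(b,a)$, and $\delta=1$ otherwise. Each choice of $R$ and of the paths $P_{ab}$ therefore gives a one-sided certificate. There are at most $m!\,2^{m^3}$ choices. For the constructive goals we keep those in which $R$ begins with $p$, and for the destructive goals we keep the others.
\end{proof}

\subsection{Bribery Result for Ranked Pairs}

\begin{theorem}\label{t:rp}
For ranked pairs with any feasible tie-breaking and each of the four goals, weighted, priced bribery can be solved in time $2^{(\lambda\, m!)^{O(1)}}I^{O(1)}$, even for succinct inputs. In particular, weighted bribery is in FPT with respect to the number of candidates, with running time $2^{2^{O(m\log m)}}I^{O(1)}$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{t:schulze} on the family from Lemma~\ref{l:rp}.
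\end{proof}

\subsection{Manipulation Results}

Manipulation requires no integer programming.

\begin{theorem}\label{t:manip}
For ranked pairs with any feasible tie-breaking and each of the four goals, a weighted coalition that can achieve the goal can do so with all its members casting the same vote. Hence weighted coalitional manipulation can be solved in time $m!\,I^{O(1)}$, even for succinct inputs.
\end{theorem}

\begin{proof}
The WMG of a successful manipulation satisfies some certificate from Lemma~\ref{l:rp}, say with ranking $R$. If all manipulators switch to $R$, no forward margin falls, so the certificate still holds. It therefore suffices to compute the winner for each of the $m!$ possible common votes.
\end{proof}

With Lemma~\ref{l:schulze}, the same proof applies to Schulze elections, for which more is known~\cite{MK}.

Theorem~7.3 of~\cite{HLM} states that constructive weighted coalitional manipulation of ranked pairs is NP-complete for each fixed $m\ge5$. Unless $\p=\np$, this contradicts Theorem~\ref{t:manip}. The error is in the last paragraph of that proof, where a partition is turned into a manipulation. In the notation used there, $(b_1,a_2)$ and $(b_2,a_1)$ are already locked, and the argument then locks both $(a_1,b_1)$ and $(a_2,b_2)$. But these four edges form the cycle
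\[
a_1\to b_1\to a_2\to b_2\to a_1 .
\]
The later of the two edges, say $(a_2,b_2)$, is thus rejected. Then $(b_2,p)$ is locked, and $p$ loses.

\section{A Matching Lower Bound for Weighted Bribery}\label{s:lower}

\begin{theorem}\label{t:lower}
Fix Schulze voting or ranked pairs with any tie-breaking, and any of the four goals. There is a polynomial-time reduction from Partition to nonsuccinct weighted bribery that maps instances with $n$ numbers to elections with $m\log m=O(\log n)$. Consequently, weighted bribery cannot be solved in time $2^{2^{o(m\log m)}}I^{O(1)}$ unless $\np\subseteq\subexp$.
\end{theorem}

\begin{proof}
Given the reduction, such an algorithm would solve Partition in time $2^{n^{o(1)}}$ times a polynomial. As Partition is NP-complete~\cite{GJ}, this gives $\np\subseteq\subexp$.

So let $s_1,\dots,s_n$ be positive integers with sum $2T$, where $n\ge2$. The question is whether some $J\subseteq\{1,\dots,n\}$ has $\sum_{i\in J}s_i=T$. By scaling we may assume that every $s_i$ is a multiple of~$4$, so that $T$ is even.

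\medskip\noindent\emph{The numbers.}
Put
\[
Q=n!,\qquad z_i=1+Q(n+i)\quad(0\le i\le n),\qquad Z=\prod_{i=1}^nz_i,\qquad M=8nT,
\]
and let $u_i=Z/z_i$ for $1\le i\le n$. For these $i$ we have $z_0<z_i<2z_0$. As in G\"odel's $\beta$-function, the $z_i$ are pairwise coprime. Indeed, a prime dividing $z_i$ and $z_j$, with $i\neq j$, divides $Q(i-j)$ and hence $Q$, whereas $z_i\equiv1\pmod Q$.

Let $r$ be the least positive integer with $(r+1)^r>n$. Then $r\ge2$ and $r^{r-1}\le n$. It follows that $r\log r=O(\log n)$ and $(r+1)^r\le3r^r\le3n^2$. Write each $i\in\{1,\dots,n\}$ in base $r+1$ as $i=\sum_{j=1}^rd_j(i)(r+1)^{j-1}$.

\medskip\noindent\emph{The candidates and the main voters.}
The candidates are $p$, $q$, $h$, and the members of $A=\{a_1,\dots,a_{r+4}\}$ and $B=\{b_1,\dots,b_r\}$. So $m=2r+7$ and $m\log m=O(\log n)$. The four edges $(a_{r+1},b_1),\dots,(a_{r+4},b_1)$ are called \emph{special}, and we name them $e_0,e_1,f_0,f_1$. Let
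\[
L_i=\{(a_j,b_t): 1\le j\le r,\ 1\le t\le d_j(i)\}.
\]
For $1\le i\le n$ and $\alpha,\beta\in\{0,1\}$ there is a \emph{main voter} $v(i,\alpha,\beta)$ of weight $Mu_i+\beta s_i$. This voter supports $(h,q)$, and among the edges in $A\times B$ opposes exactly those in $L_i\cup\{e_\alpha,f_\beta\}$. To obtain such a vote, list $b_1>\dots>b_r$, insert each member of $A$ below the required number of members of $B$, and append $p>h>q$.

For $g\in A\times B$ define the numbers
\[
\rho_0(g)=\begin{cases}\sum_{i=1}^n u_i&\text{if $g$ is special,}\\ 2\sum_{i:\,g\in L_i}u_i&\text{otherwise,}\end{cases}
\qquad
\rho(g)=\begin{cases}M\rho_0(g)+T&\text{if }g\in\{e_0,e_1\},\\ M\rho_0(g)&\text{otherwise.}\end{cases}
\]
We call $\rho(g)$ the \emph{demand} of $g$. We also give each $g\in A\times B$ a \emph{value} $\gamma(g)$. It is $Q(r+1)^{j-1}$ if $g=(a_j,b_t)$ with $j\le r$, it is $z_0/2$ if $g$ is special, and it is $0$ otherwise. Extend $\gamma$ to sets by summation. Since $\gamma(L_i)=Qi$,
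\begin{equation}\label{e:values}
\gamma(L_i\cup\{e_\alpha,f_\beta\})=z_i
\qquad\text{and}\qquad
\sum_g\gamma(g)\rho_0(g)=\sum_{i=1}^n2z_iu_i=2nZ.
\end{equation}
The total value $\Gamma=Q((r+1)^r-1)+2z_0$ satisfies $2z_0\le\Gamma\le4nz_0$.

\medskip\noindent\emph{The rest of the election.}
The budget is $2n$. Let $w$ be the largest weight of a main voter, and put $K=4nw$ and $F=\lfloor MZ/(4\Gamma)\rfloor$. Add fillers of weight at most $F$ so that the whole election has the following margins, for all $a\in A$ and $b\in B$.
\[
\begin{array}{c|l|l}
\text{level}&\text{edges}&\text{margin}\\\hline
1&(p,a),\ (a,h),\ (q,b)&20K\\
2&(h,p)&15K\\
3&(h,q)&10K\\
3&(b,a)&10K+2\rho(a,b)-2\\
4&(q,p)&5K
\end{array}
\]
All other pairs of candidates are tied. The distinguished candidate is $p$ for the constructive goals and $q$ for the destructive goals.

We check that this takes polynomial time. All numbers have polynomially many bits. The main weights and the target margins are even, so McGarvey's method applies. Since $0\le\rho(g)\le2nw$, each margin needs a correction of size $O(nw)$. The bounds on $\Gamma$ give $F\ge1$ and $MZ/(32nz_0)\le F\le MZ/(8z_0)$, while $MZ/(2z_0)\le w\le2MZ/z_0$. Thus $F\le w\le64nF$, and $O(n^2)$ fillers per pair of candidates suffice.

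\medskip\noindent\emph{Who wins after a bribery.}
Let $D'$ be the WMG after at most $2n$ bribes. Every margin has moved by at most $K$. So the four levels lie in $[19K,21K]$, $[14K,16K]$, $[8K,12K]$, and $[4K,6K]$, and all other edges have margin at most $K$. In ranked pairs, the level-1 edges are all locked, and then $(h,p)$ is rejected. Call $\{p,h\}\cup A$ the left side and $\{q\}\cup B$ the right side, and let $\mu=\max\{D'(b,a):a\in A,\ b\in B\}$.

\smallskip\noindent\emph{Case 1: $D'(h,q)>\mu$. Then $p$ is the unique winner.}
Candidate $p$ reaches the rest of the left side with strength at least $19K$, which exceeds the margin of every edge into $p$. It reaches the right side with strength $D'(h,q)$, and every edge from right to left has margin at most $\mu$. This settles Schulze voting. In ranked pairs, $(h,q)$ is the first level-3 edge and is locked. Then $p$ reaches every candidate by locked edges.

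\smallskip\noindent\emph{Case 2: $D'(h,q)<\mu$. Then $q$ is the unique winner.}
Let $(b,a)$ attain $\mu$. Using the path $q\to b\to a\to h\to p$ and level-1 edges, $q$ reaches every candidate with strength at least $\mu$. Every edge into $q$ has margin at most $D'(h,q)$. This settles Schulze voting. In ranked pairs, an edge from right to left is locked whenever no edge from left to right has been. The only edge from left to right in the four levels is $(h,q)$. It is scanned after $(b,a)$, and is rejected because of $q\to b\to a\to h$. So $(q,p)$ is locked, and $q$ reaches every candidate by locked edges.

\smallskip
It remains to show that Case~1 can be reached if a partition exists, and that every bribery leads to Case~2 if none does. For a set $X$ of voters and $g\in A\times B$, let $\cov_X(g)$ be the total weight of the main voters in $X$ who oppose $g$, plus twice the total weight of all fillers in $X$. Main voters already support $(h,q)$. So if $X$ is the set of bribed voters and $g=(a,b)$, then
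\begin{equation}\label{e:gain}
D'(h,q)-D'(b,a)\le 2+2\bigl(\cov_X(g)-\rho(g)\bigr).
\end{equation}
Equality holds if $X$ contains no filler and the new votes put $h$ above $q$ and $A$ above $B$.

\medskip\noindent\emph{From a partition to a bribery.}
Let $\sum_{i\in J}s_i=T$. Let $X$ consist of $v(i,0,1)$ and $v(i,1,0)$ for $i\in J$, and of $v(i,1,1)$ and $v(i,0,0)$ for $i\notin J$. Then $|X|=2n$ and $\cov_X(g)\ge\rho(g)$ for all $g$. Choosing the new votes so that equality holds in~\eqref{e:gain} puts us in Case~1.

\medskip\noindent\emph{From a bribery to a partition.}
Suppose that bribing a set $X$ of at most $2n$ voters avoids Case~2. Both $\cov_X(g)$ and $\rho(g)$ are even, so~\eqref{e:gain} gives $\cov_X(g)\ge\rho(g)$ for all $g$. By~\eqref{e:values},
\[
\sum_g\gamma(g)\,\cov_X(g)\ge2nMZ.
\]
A main voter contributes $z_i(Mu_i+\beta s_i)\le(M+2T)Z$ to the left-hand side, and a filler contributes at most $2F\Gamma\le MZ/2$. Since $(2n-1)(M+2T)+M/2<2nM$, the set $X$ contains no filler.

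Let $c_i(g)$ be the number of voters in $X$ with first index $i$ who oppose $g$. The terms $\beta s_i$ of all main voters add up to $4T<M$. By integrality, $\cov_X(g)\ge M\rho_0(g)$ therefore implies
\begin{equation}\label{e:base}
\sum_{i=1}^nc_i(g)u_i\ge\rho_0(g).
\end{equation}
Multiply~\eqref{e:base} by $\gamma(g)$ and sum over $g$. By~\eqref{e:values}, the result is $|X|Z\ge2nZ$. As $|X|\le2n$, equality holds in~\eqref{e:base} whenever $\gamma(g)>0$. In particular, for every special edge $g$,
\[
\sum_{i=1}^n(c_i(g)-1)u_i=0.
\]
Now $z_i$ divides $u_j$ for $j\ne i$ and is coprime to $u_i$, so $z_i$ divides $c_i(g)-1$. Since $0\le c_i(g)\le2$ and $z_i>1$, we get $c_i(g)=1$.

Thus, for each $i$, the set $X$ has exactly one voter with $\alpha=0$ and one with $\alpha=1$, and exactly one of these two has $\beta=1$. Let $J=\{i: v(i,0,1)\in X\}$. The demands of $e_0$ and $e_1$ now say that $\sum_{i\in J}s_i\ge T$ and $\sum_{i\notin J}s_i\ge T$. So $J$ is a solution.
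\end{proof}

The doubly exponential cost is incurred only for the last few bribes.

\begin{theorem}\label{t:additive}
For both systems (with feasible tie-breaking for ranked pairs) and each goal, consider a weighted, unit-price election in which the goal can be achieved by bribery. A successful bribery that uses at most $\binom m2$ more bribes than the minimum can be found in time $2^{O(m^3)}I^{O(1)}$.
\end{theorem}

\begin{proof}
For each certificate, minimize $\sum_sy_s$ over the real vectors with $0\le y_s\le n_s$ whose margins~\eqref{e:Dy} satisfy the certificate. Let $y^*$ be the best solution over all certificates. Its value is at most the minimum number of bribes. With the same ranking and variable bounds, minimize $\sum_sy_s$ again, now subject to $D_y(e)=D_{y^*}(e)$ for the $\binom m2$ forward edges. An optimal vertex has at most $\binom m2$ coordinates strictly between their bounds. Round these up. No forward margin falls, so the certificate still holds.
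\end{proof}

\section{Weighted Control}\label{s:control}

Candidate control is in FPT for arbitrary weights, since the exhaustive search of~\cite[Theorem~6.1]{HLM} just makes $O(2^m)$ winner computations. We turn to the four standard types of voter control.

In control by \emph{adding voters}, the attacker may add at most $k$ voters from a given pool. In control by \emph{deleting voters}, the attacker may remove at most $k$ voters. In control by \emph{partition of voters}, the attacker splits the voters into two groups, each of which holds an election. Either all winners of these two elections advance (ties-promote) or only unique winners do (ties-eliminate). All voters then choose among the candidates who advanced, and the goal refers to this final round.

\begin{theorem}\label{t:control}
For Schulze elections and for ranked pairs with any tie-breaking, and for each of the four goals, each of the four types of voter control with binary weights is NP-hard for some fixed number of candidates that is at most six.
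\end{theorem}

\begin{proof}
Both systems make a Condorcet winner the unique winner. So constructive adding and deleting are covered by the three-candidate reduction of~\cite[Theorem~3.6]{FHH15}. That reduction serves for both winner models, since in its yes-instances the distinguished candidate can be made a Condorcet winner. For the other cases we start from positive integers $s_1,\dots,s_n$ with even sum $2T$.

\medskip\noindent\emph{Partition of voters.}
For each $i$ there is an \emph{item voter} of weight $2s_i$ with vote $q>p>a$. Two \emph{heavy} voters have weight $2T+1$ each. The first votes $a>q>p$. The second votes $p>a>q$ in the constructive case, where $p$ is distinguished, and $p>q>a$ in the destructive case, where $q$ is distinguished.

In the constructive case, $D(q,p)=D(p,a)=4T$ and $D(a,q)=2$. So $q$ is the unique winner of the whole election, and $p$ wins no final round that includes $q$. In the destructive case $q$ is the Condorcet winner, and so it is the unique winner of every final round that includes it. In both cases the attack fails if $q$ advances.

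If the numbers can be split evenly, place each heavy voter with item voters of total weight $2T$. Then exactly $p$ and $a$ advance, and $p$ wins the final round. Now suppose that they cannot. If the heavy voters are separated, one group has item weight at least $2T+2$, and $q$ is its unique winner. If they are together, the other group either is nonempty and unanimously prefers $q$, or is empty, in which case the first group is the whole electorate. So $q$ always advances.

\medskip\noindent\emph{Destructive adding and deleting.}
Partition remains NP-complete when $n=2k$ and each half must contain exactly $k$ numbers~\cite{GJ}. We use this $k$ as the limit on additions or deletions, and $q$ as the distinguished candidate. Put $H=(k+2)T$, $W=2(kH+T)$, and $K=2W$. Item voter $i$ has weight $2(H+s_i)$, so the item voters weigh $K$ in total. The initial WMG has four \emph{critical} edges, with margins
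\[
D(e_1)=10K+2-W,\quad D(f_1)=10K+W,\quad D(e_2)=10K+2+W,\quad D(f_2)=10K-W.
\]
The rest of the WMG, and a vote $\sigma$, depend on the system. Pairs not mentioned are tied.
\[
\begin{array}{l|l|l}
&\text{Schulze}&\text{ranked pairs}\\\hline
\text{candidates}&q,a,b,c&q,a,b_1,b_2,c,d\\
\text{margin }20K&(q,a),\ (a,b)&(q,a),\ (c,a),\ (b_1,d),\ (b_2,d)\\
e_1,\ e_2&(c,b),\ (b,q)&(b_1,c),\ (b_2,c)\\
f_1,\ f_2&(a,c),\ (q,c)&(a,b_1),\ (a,b_2)\\
\text{margin }6K&\text{none}&(d,q)\\
\text{margin }3K&\text{none}&(q,b_1),\ (q,b_2),\ (q,c)\\
\sigma&q>c>a>b&b_1>a>c>b_2>q>d
\end{array}
\]
In both columns, $\sigma$ supports $e_1$ and $f_2$ and opposes $e_2$ and $f_1$. For adding, the item voters form the pool and vote $\sigma$. For deleting, they belong to the election and vote the reverse of $\sigma$. In both cases we complete the election to the stated WMG with $O(n^2)$ fillers of weight at most $T$.

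A legal action moves each margin by at most $K$. So the critical margins stay in $[8K,12K]$, and the groups of edges in the table stay in order and above all other edges. For the resulting WMG $D'$ we claim:
\begin{enumerate}
\item[(i)] if $\min_iD'(e_i)>\max_iD'(f_i)$, then $q$ is not a winner;
\item[(ii)] if $D'(f_i)>D'(e_i)$ for some $i$, then $q$ is the unique winner.
\end{enumerate}
For Schulze voting, $q$ reaches $a$ and $b$ with a strength that exceeds the margin of every edge into $q$. Moreover $S(q,c)=\max_iD'(f_i)$ and $S(c,q)=\min_iD'(e_i)$. Both claims follow. In ranked pairs, the four heaviest edges are locked first. In case~(i), both $e_i$ are then locked and both $f_i$ rejected, so $(d,q)$ is locked. In case~(ii), $b_i$ reaches only $d$ when $f_i$ is scanned. So $f_i$ is locked, $q$ reaches $d$, and $(d,q)$ is rejected. The three edges from $q$ to $b_1$, $b_2$, and $c$ are then locked, and $q$ wins.

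Suppose first that the voters added or deleted are not exactly $k$ item voters. Then they weigh at most $2((k-1)H+2T)+kT\le W-2$. Hence $D'(e_1)-D'(f_1)\le2-2W+2(W-2)<0$, and (ii) applies. Otherwise they weigh $W+x$, where $x=2(\sum_{i\in J}s_i-T)$ and $J$ is the chosen set of $k$ indices. Then
\[
D'(e_1)=10K+2+x,\quad D'(f_1)=10K-x,\quad D'(e_2)=10K+2-x,\quad D'(f_2)=10K+x.
\]
If $x=0$ then (i) applies, and if not then $|x|\ge2$ and (ii) applies. So the attack can succeed exactly when some $k$ of the numbers have sum $T$.
\end{proof}

\section{Open Problems}

Table~\ref{tab} summarizes the complexity of attacks on the two systems with few candidates and arbitrary weights.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Attack&Complexity&Source\\\hline
Bribery&FPT, time $2^{2^{O(m\log m)}}I^{O(1)}$&Thms.~\ref{t:schulze}, \ref{t:rp}\\
&not $2^{2^{o(m\log m)}}I^{O(1)}$ unless $\np\subseteq\subexp$&Thm.~\ref{t:lower}\\
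Manipulation, Schulze&P&\cite{MK}\\
Manipulation, ranked pairs&FPT, time $m!\,I^{O(1)}$&Thm.~\ref{t:manip}\\
Candidate control&FPT, time $2^mI^{O(1)}$&as in \cite{HLM}\\
Voter control&NP-hard with $m\le6$&\cite{FHH15}, Thm.~\ref{t:control}
\end{tabular}
\caption{Attacks with binary voter weights and unit prices. Each entry holds for all four goals and, unless a system is named, for both systems.}\label{tab}
\end{table}

Two questions about running times remain. The reduction of Theorem~\ref{t:lower} uses weights with polynomially many bits. Can weighted bribery be solved in time $2^{m^{O(1)}}I^{O(1)}$ when the weights are written in unary? And can the factor $m!$ in Theorem~\ref{t:manip} be lowered to $2^{O(m)}$, even for a single manipulator?

\begin{thebibliography}{99}

\bibitem{BFNST} R.~Bredereck, P.~Faliszewski, R.~Niedermeier, P.~Skowron, and N.~Talmon. Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting. \emph{Theoretical Computer Science}, 814, 2020. arXiv:1709.02850.

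\bibitem{BF} M.~Brill and F.~Fischer. The price of neutrality for the ranked pairs method. In \emph{Proceedings of AAAI}, 2012.

\bibitem{DS} B.~Dorn and I.~Schlotter. Multivariate complexity analysis of swap bribery. \emph{Algorithmica}, 64(1), 2012.

\bibitem{EW} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Transactions on Algorithms}, 16(1), 2020.

\bibitem{FHH09} P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra. How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research}, 35:485--532, 2009.

\bibitem{FHH15} P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra. Weighted electoral control. \emph{Journal of Artificial Intelligence Research}, 52, 2015. Theorem numbers refer to arXiv:1305.0943.

\bibitem{GJ} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

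\bibitem{GKNW} S.~Gaspers, T.~Kalinowski, N.~Narodytska, and T.~Walsh. Coalitional manipulation for Schulze's rule. In \emph{Proceedings of AAMAS}, pages 431--438, 2013.

\bibitem{HLM} L.~Hemaspaandra, R.~Lavaee, and C.~Menton. Schulze and ranked-pairs voting are fixed-parameter tractable to bribe, manipulate, and control. \emph{Annals of Mathematics and Artificial Intelligence}, 77(3--4):191--223, 2016. arXiv:1210.6963.

\bibitem{KKM} D.~Knop, M.~Kouteck\'y, and M.~Mnich. Voting and bribing in single-exponential time. \emph{ACM Transactions on Economics and Computation}, 8(3), 2020. arXiv:1812.01852.

\bibitem{KKM2} D.~Knop, M.~Kouteck\'y, and M.~Mnich. Combinatorial $n$-fold integer programming and applications. \emph{Mathematical Programming}, 184, 2020. arXiv:1705.08657.

\bibitem{Len} H.~Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8(4):538--548, 1983.

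\bibitem{McG} D.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21(4):608--610, 1953.

\bibitem{MS} C.~Menton and P.~Singh. Manipulation and control complexity of Schulze voting. arXiv:1206.2111, 2012.

\bibitem{MK} J.~M\"uller and S.~Kosub. A note on the complexity of manipulating weighted Schulze voting. \emph{Information Processing Letters}, 162:105989, 2020. arXiv:1808.09226.

\bibitem{PX} D.~Parkes and L.~Xia. A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs. In \emph{Proceedings of AAAI}, pages 1429--1435, 2012.

\bibitem{Sch} M.~Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. \emph{Social Choice and Welfare}, 36(2):267--303, 2011.

\bibitem{Tid} T.~N. Tideman. Independence of clones as a criterion for voting rules. \emph{Social Choice and Welfare}, 4(3):185--206, 1987.

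\bibitem{XZPCR} L.~Xia, M.~Zuckerman, A.~Procaccia, V.~Conitzer, and J.~Rosenschein. Complexity of unweighted coalitional manipulation under some common voting rules. In \emph{Proceedings of IJCAI}, 2009.

\bibitem{Yan} Y.~Yang. Election attacks with few candidates. arXiv:1405.6562, 2014.

\bibitem{ZT} T.~Zavist and T.~N. Tideman. Complete independence of clones in the ranked pairs rule. \emph{Social Choice and Welfare}, 6(2):167--173, 1989.

\end{thebibliography}

\end{document}
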